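# The Worst-Case Value of Event-Driven Rescheduling of Demand Side Resources

Claude

*Autonomous unpublished manuscript*

Demand side resources (DSRs) that need advance notice are often scheduled once, while generators and storage keep reacting to demand. We ask how much an operator gains if it may also rewrite the DSR schedule at $K$ events of its choice during $T$ periods. We assume a Lipschitz imbalance penalty and demand that is driven by observed, independent, sub-Gaussian shocks with limited carry-over. Each supply resource is either finite-state or convex. It need not be stationary, mixing, or controllable.

Let $L=T/K$, and fix the total capacity and the penalty and demand parameters. With $N$ discrete states and $d$ continuous state variables, the gain per period is $O\big(\sqrt{(\log N+(d+1)\log((d+2)L))/L}\big)$. For convex systems this order is attained, including the logarithm, once $L$ is large compared with $d^2$. We then consider arbitrarily many resources of bounded state size that are all convex or all of equal capacity, with a convex DSR model and convex penalties. The gain per period is then $O((\log(2L)/L)^{1/4})$, and the exponent $1/4$ cannot be improved.

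*Key words:* Demand Response, Multi-Stage Stochastic Programming, Adaptivity Gap, Semi-Open-Loop Policies

## 1. Introduction

Wind and solar generation make net demand harder to predict, and system operators increasingly pay consumers to move load. Many such DSRs are slow. A building that is to consume less at noon has to be cooled in the morning. The manuscript *Day-Ahead Scheduling of Demand Side Resources with Load-Shifting*, cited here as DAS, therefore treats DSRs as non-event-driven: their schedule is fixed in advance, and only the generators follow a multi-stage policy. DAS measures the savings of such a schedule relative to using no DSRs. It leaves open what is lost by never changing the schedule.

Rescheduling can help in two ways. It can use a better demand forecast, and it can repair what past shocks have done to the state of the supply system. The second effect is present even with independent demands, and it is the harder one to bound. A reservoir or a backlog need not forget its past, and there may be no way to drive it to a chosen state.

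We obtain three results for the model of Section 4.

First, any policy with $K$ rescheduling events can be converted into one with none, at an extra cost of order $\sqrt{KTH}$ (Theorem 1). Here $H$ measures the memory of the supply system. A convex resource with $d$ state variables contributes only $d$ times a logarithm to $H$, whatever its dynamics, energy limits, and costs.

Second, this bound has the right order (Theorem 2). It fails for resources that combine integer decisions and continuous states without restriction (Proposition 3), but it does cover the ramp-limited generators of DAS (Corollary 2).

Third, large fleets obey a different law. Under convexity of the DSR model and the penalties, and for resources that are convex or equally sized, the loss per period can be bounded independently of the number of resources. Its worst-case order is $(K/T)^{1/4}$ up to logarithms (Theorems 3 and 4).

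Section 2 discusses earlier work. Sections 3 and 4 describe the problem and the model. Section 5 contains the conversion and the upper bounds, Section 6 gives the worst-case instances, and Section 7 concludes. The proofs are in the appendix.

## 2. Literature Review

### 2.1. Models with Limited Adaptivity

The closest results concern controls with long lead times. Goldberg et al. (2016) show that constant orders are asymptotically optimal in lost-sales inventory systems, and Xin and Goldberg (2016) obtain an exponential rate for that model. For dual sourcing, Xin and Goldberg (2018) bound the loss from a constant slow order by an instance-dependent multiple of the inverse square root of the lead time.

Bai et al. (2023) study general Markov decision processes with one immediate and one delayed control. They prove asymptotic optimality of semi-open-loop policies under bounded costs and fast mixing, and under a separate set of conditions for linear dynamics with convex costs.

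A second stream limits the number of plan changes. Basciftci et al. (2024) and Kayacık et al. (2024) choose the revision times in advance. Wang et al. (2026) let them depend on the scenario, study complexity and formulations, and compare the optimal value with those of fully and partially adaptive models. Our $K$-event policies are essentially their $K$-revision policies.

We are not aware of an earlier bound that holds uniformly over all finite-state or convex dynamics of a given size, or of the two worst-case rates found here. Our results rely on a feature of DAS that the inventory models do not share: a mismatch of either sign can be settled at a bounded price. They therefore do not subsume the inventory results.

### 2.2. Proof Techniques

The sequential coupling in Proposition 1 is due to Marton (1986). That about $\sqrt T$ online interventions can steer a function of $T$ independent inputs is known from Lichtenstein et al. (1989) and Etesami et al. (2020). The sampling step in Theorem 3 is Maurey's argument (Pisier 1981). The unstable system in Theorem 2 is the standard example in control under data-rate limits (Nair and Evans 2004).

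The main new ingredient is Proposition 2, which joins trajectories of a convex system exactly without any controllability.

## 3. Problem Description

An operator announces a DSR schedule before period 1. In each period it observes a shock, operates its supply resources, and pays a penalty on any imbalance. A *day-ahead policy* never changes the announced schedule. A *$K$-event policy* may rewrite the remaining schedule up to $K$ times, at moments that depend on what has been observed. Under both kinds of policy, the supply resources react in every period.

A dispatch that shifts load to earlier periods must be announced before the first of them. We therefore index each dispatch by the first period that it affects.

Compared with DAS, we allow more general supply resources, including storage. We omit the reserve chance constraint. We also assume that the operator observes demand shocks and shift factors separately, rather than only the resulting net load.

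## 4. Model

All functions are Borel measurable, and logarithms are natural.

### 4.1. Supply Resources Model

Resource $i=1,\dots,n$ has a given initial state $x_{0,i}$. In period $t$ it moves to a state $x_{t,i}$ and produces an output $g_{t,i}\in[-G_i,G_i]$, where $G_i>0$. Its cost is
$$c_{t,i}(x_{t-1,i},x_{t,i},g_{t,i})\in[0,\infty].$$
Infinite values encode constraints. Each resource is of one of two types.

- A **discrete** resource has at most $N_i$ possible states in each period. Its cost function is arbitrary.
- A **convex** resource has states in $\mathbb R^{d_i}$. Its cost function is convex and lower semicontinuous with bounded domain. The size of that domain enters none of our bounds.

Let $N=\prod N_i$ over the discrete resources, $d=\sum d_i$ over the convex resources, and $G=\sum G_i$ over all resources.

### 4.2. Demand Side Resources Model

The shocks $\xi_1,\dots,\xi_T$ are independent. Shock $\xi_t$ has law $\mu_t$ on a closed subset of a finite-dimensional normed space. The dispatch $z_t$ lies in a compact Euclidean set $Z_t$ and costs $C^D_t(z_t)\ge0$. The residual demand $D_t(z,\xi)$ depends only on $z_1,\dots,z_t$ and $\xi_1,\dots,\xi_t$.

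**Assumption 1.** *There are $\sigma>0$ and $\Phi\ge0$ with the following properties.*

*(a) For every 1-Lipschitz $\varphi$ and real $\theta$, we have $\mathbb E\exp\{\theta(\varphi(\xi_t)-\mathbb E\varphi(\xi_t))\}\le e^{\sigma^2\theta^2/2}$.*

*(b) For all $z,\xi,\xi'$, we have $\sum_t|D_t(z,\xi)-D_t(z,\xi')|\le\sum_t\|\xi_t-\xi'_t\|$.*

*(c) There are functions $\Phi_s\ge0$ of the first $s$ shocks, with $\mathbb E\Phi_s^2\le\Phi^2$, such that*
$$\sum_{t>s}|D_t(z,\xi)-D_t(z',\xi')|\le\Phi_s(\xi)+\Phi_s(\xi')$$
*whenever $(z_t,\xi_t)=(z'_t,\xi'_t)$ for all $t>s$.*

Thus $\sigma$ measures the total effect of one shock, and $\Phi$ measures how much of the past carries over into future demand. Appendix EC.1 verifies the assumption for Gaussian moving-average demand with bounded random load shifts.

Some of our results also use the following assumption.

**Assumption 2.** *The sets $Z_t$, the costs $C^D_t$, and the penalties $\psi_t$ defined below are convex, and $D_t$ is affine in $z$.*

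### 4.3. Integrated Model

The imbalance $b_t=D_t(z,\xi)-\sum_i g_{t,i}$ costs $\psi_t(b_t)$, where $\psi_t\ge0$ is $M$-Lipschitz. The objective is
$$\mathbb E\sum_{t=1}^T\Big[C^D_t(z_t)+\sum_i c_{t,i}(x_{t-1,i},x_{t,i},g_{t,i})+\psi_t(b_t)\Big].\tag{1}$$
States and outputs in period $t$ may depend on $\xi_1,\dots,\xi_t$.

A $K$-event policy has stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_K\le\tau_{K+1}=T$. *Block* $m$ consists of the periods $\tau_m<t\le\tau_{m+1}$. In block $m$, the dispatch follows a plan that depends only on $\xi_1,\dots,\xi_{\tau_m}$.

Let $V_K$ be the infimum of (1) over these policies, so that $V_0$ is the optimal day-ahead cost. Independent randomization does not lower these values, because the random seed can be fixed at a favorable value. We assume $1\le K\le T$ and $V_K<\infty$, and we write $L=T/K$.

Rolling dispatch with notification time $\ell\le T$, in which $z_t$ may depend on $\xi_1,\dots,\xi_{t-\ell}$, is a special case. It corresponds to $K=\lfloor T/\ell\rfloor$ and $\tau_k=k\ell$.

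## 5. Solution Approach

Define
$$\Lambda=1+\frac{2G\sqrt L}{\sigma},\qquad H(N,d)=\log\big(e(L+1)N\big)+d\log(92\,d\Lambda),\tag{2}$$
where the last term is zero if $d=0$.

### 5.1. Steering Simulated Scenarios

Fix a $K$-event policy with finite expected cost, called the *reference policy*. Write its decisions as functions of a scenario $\omega=(\omega_1,\dots,\omega_T)$ with law $P=\mu_1\otimes\dots\otimes\mu_T$. Let $W_0(\omega)$ list its event times and the states of the discrete resources at those times. A *label* is a function $W(\omega)$ that takes finitely many values and determines $W_0$. Its entropy is denoted by $\operatorname{Ent}(W)$.

We draw the label in advance and give each block its own simulated scenario with that label. The simulated past of a block fixes its DSR plan before operations start. During the block, the simulation follows the real shocks as closely as the label permits.

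**Proposition 1.** *Under Assumption 1(a), for any label the operator can generate $W$ and scenarios $\omega^0,\dots,\omega^K$ such that:*

*(i) $W$ has its law under $P$, and given $W$ each $\omega^m$ has law $P(\cdot\mid W)$.*

*(ii) $W$ and the first $\tau_m$ coordinates of each $\omega^m$ are drawn before period 1. For $t$ in block $m$, the coordinate $\omega^m_t$ is generated in period $t$.*

*(iii) With $m(t)$ the block containing $t$, we have $\sum_t\mathbb E\|\xi_t-\omega_t^{m(t)}\|\le\sigma\sqrt{2T\operatorname{Ent}(W)}$.*

### 5.2. Joining Convex Trajectories

Consecutive simulations agree on the discrete states at their common event. They do not agree on the joint state $X_k(\omega)\in\mathbb R^d$ of the convex resources at time $\tau_k$. Recording $X_k$ to high precision is not enough, because an arbitrarily small error can make all later decisions infeasible.

We remove the error by mixing each simulation with a small weight of other scenarios. These corrections are nested over dyadic groups of blocks, so that repairing one event does not disturb those already repaired.

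**Proposition 2.** *There is a label $W$ with $\operatorname{Ent}(W)\le K\,H(N,d)$ and the following property. For any $W,\omega^0,\dots,\omega^K$ satisfying Proposition 1(i), there are random probability measures $Q_m=w_m\delta_{\omega^m}+R_m$, with $R_m\ge0$, such that:*

*(i) $w_m\ge1-1/\Lambda$ is a constant. The measure $R_m$ depends only on $W$ and on $X_k(\omega^{k-1})$ and $X_k(\omega^k)$ for $1\le k\le m$.*

*(ii) $Q_m$ is concentrated on scenarios with the drawn value of $W_0$, and $\mathbb E[Q_m\mid W_0]=P(\cdot\mid W_0)$.*

*(iii) $\int X_k\,dQ_{k-1}=\int X_k\,dQ_k$ for $k=1,\dots,K$.*

The two propositions give the following conversion. It is a proof device, and we make no claim about its running time.

> **Algorithm 1. Conversion to a Day-Ahead Policy**
>
> 1. Draw the label of Proposition 2 and the simulated past of every block.
> 2. Announce the schedule $z_t=z_t(\omega^{m(t)})$, $t=1,\dots,T$.
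> 3. In period $t$, observe $\xi_t$ and generate $\omega_t^{m(t)}$ as in Proposition 1.
> 4. Operate each discrete resource as the reference policy does in scenario $\omega^{m(t)}$.
> 5. Give each convex resource the $Q_{m(t)}$-average of its state and output under the reference policy.

### 5.3. Bound on the Value of Events

**Theorem 1 (Square-Root Law).** *Under Assumption 1, the expected cost of Algorithm 1 exceeds that of the reference policy by at most*
$$M\sqrt{KT}\,\Big(\sigma\sqrt{2H(N,d)}+\sigma+2\Phi\Big).\tag{3}$$
*In particular, (3) is an upper bound on $V_0-V_K$.*

Per period, the bound depends on the horizon only through $L$. It allows binary DSR offers, and it does not involve the operating costs or the energy limits of any resource.

In the fully convex case the schedule need not be sampled. A single averaging step, the operation that progressive hedging repeats, is enough.

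**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and all resources are convex. Then the mean dispatch $\mathbb Ez$ of any $K$-event policy with finite expected cost can be operated as a day-ahead schedule at an extra cost of at most (3).*

A generator in DAS has finitely many commitment states and a continuous operating level in $[0,1]$. The level obeys ramp limits and is zero when the generator is off. Output is affine in the level, and cost is nondecreasing in it. Such a generator is neither discrete nor convex, but it can be discretized.

**Corollary 2.** *Theorem 1's bound on $V_0-V_K$, and Theorem 3 below, extend to systems containing such generators after adding $M\sigma\sqrt{KT}$ to the bounds. A generator with $N_c$ commitment states and both ramp limits at least $r\in(0,1]$ counts as a discrete resource with at most $N_c(2+\Lambda/r)$ states.*

Minimum up and downtimes and ramp limits thus enter only through logarithms.

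### 5.4. Large Fleets

The quantity $H(N,d)$ grows with the number of resources. The next result replaces it by the memory of a single resource. Let $H_1=H(\max N_i,\max d_i)$, where an empty maximum is read as 1 for $N_i$ and 0 for $d_i$. Let $\Gamma^2$ be the sum of $G_i^2$ over the discrete resources.

**Theorem 3 (Fourth-Root Law).** *Under Assumptions 1 and 2,*
$$V_0-V_K\le MT\left[4\sqrt{G\sigma}\Big(\frac{H_1}{L}\Big)^{1/4}+\frac{3\sigma\sqrt{H_1}+2\Phi}{\sqrt L}+\Gamma\right].\tag{4}$$
*The term $\Gamma$ vanishes if all resources are convex, and it can be omitted if all $G_i$ are equal.*

Theorems 2 and 4 in the next section are the lower bounds that correspond to Theorems 1 and 3.

## 6. Worst-Case Instances

In all instances of this section, $D_t=\varepsilon_t-z_t$. The shock $\varepsilon_t$ is an independent uniform sign in specified periods and zero in the others. The only cost is $\psi_t(b)=|b|$. Assumptions 1 and 2 hold with $M=\sigma=1$ and $\Phi=0$. Events reveal nothing about future demand, so their entire value comes from the state of the supply system.

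**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d,K\ge1$, $G\ge2$, and $\ell=\lfloor T/((K+2)d)\rfloor\ge1$, with $G\ell\ge C$. Then some instance with one convex resource of dimension $d$ and capacity $G$ has*
$$V_0-V_K\ge\frac{T}{600}\min\Big\{1,\sqrt{\log(G\ell)/\ell}\Big\}.$$
*The gain is achieved with fixed event times and notification time $d\ell$. The same bound holds for some discrete resource with capacity $G+1$ and at most $(601G\ell^2)^d$ states.*

Since $d\ell\le L\le6d\ell$, this matches (3) up to an absolute constant whenever $\ell\ge\max\{d,\log(G\ell)\}$. The resource is a backlog of deferred load that grows until it is repaid.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, whenever $L\ge C$, some fleet of convex resources with all $d_i\le2$ and $G\le21$ has*
$$V_0-V_K\ge c\,T\,L^{-1/4}(\log L)^{-3/2}.$$

The exponent in (4) is therefore optimal. In the instance, many small resources pass energy to one another in orthogonal patterns. Together they remember roughly $\sqrt L$ numbers for roughly $L$ periods while using bounded total capacity.

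Finally, the restriction to two types of resource cannot simply be dropped.

**Proposition 3.** *For every even $T$, there is a resource with one continuous state variable, linear constraints, and one binary decision per period for which $V_0-V_1\ge T/2$.*

## 7. Conclusion

Under Assumption 1, the value of occasional rescheduling is limited by how much the supply system can remember. For a system of fixed size, the worst-case gain per period decays as the square root of the event frequency. For the fleets of arbitrary size covered by Theorem 3 with no $\Gamma$ term, it decays as the fourth root. Both statements hold up to logarithms.

These are statements about orders of growth. Our constants are too large to give a useful certificate for one day of 24 hourly periods. We have not closed the logarithmic gap between Theorems 3 and 4, and we do not know whether $\Gamma$ is needed for unequal capacities. Hard reserve constraints and unobserved shift factors also remain open.

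# Appendix

## EC.1. Demand Model Details

Consider
$$D_t=\bar D_t+\sum_{u\le t}a_{t-u}\zeta_u-\sum_{u=\max\{1,t-w\}}^{t}\langle\beta_{u,t},z_u\rangle .$$
Here $\bar D_t$ is deterministic, the $\zeta_u$ are independent standard normal variables, and the coordinates of $z_u$ lie in $[0,1]$. The vectors $\beta_t=(\beta_{u,t})_u$ contain the reductions and shifts that arrive in period $t$. They are independent of each other and of $\zeta$, and $\|\beta_t\|_1\le R$.

Let $A=\sum_j|a_j|>0$, and give $\xi_t=(\zeta_t,\beta_t)$ the norm $A|\zeta_t|+\|\beta_t\|_1$. Then Assumption 1(b) holds. Gaussian concentration given $\beta_t$, followed by Hoeffding's lemma, gives Assumption 1(a) with $\sigma^2=A^2+R^2$. Assumption 1(c) holds with
$$\Phi_s=\frac{wR}{2}+\sum_{u\le s}|\zeta_u|\sum_{j>s-u}|a_j|,\qquad \Phi=\frac{wR}{2}+\sum_j j|a_j|.$$

## EC.2. Propositions for the Conversion

### Proof of Proposition 1

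By Bobkov and Götze (1999), Assumption 1(a) implies that every law $\nu$ can be coupled with $\mu_t$ at expected distance at most $\sigma\sqrt{2\operatorname{KL}(\nu\|\mu_t)}$. An optimal coupling can be chosen measurably in $\nu$ (Villani 2009, Corollary 5.22).

Draw $W$, and draw the first $\tau_m$ coordinates of each $\omega^m$ from $P(\cdot\mid W)$. These draws are independent of the real shocks. In period $t$ of block $m$, let $\nu_t$ be the law of $\omega_t$ under $P$, given $W$ and $\omega_{<t}=\omega^m_{<t}$. Use the optimal coupling of $\mu_t$ and $\nu_t$ to draw $\omega^m_t$ given $\xi_t$.

Since $\xi_t$ is independent of everything generated earlier, $\omega^m_t$ has conditional law $\nu_t$. After its block, complete $\omega^m$ from its conditional law. This proves (i) and (ii).

The index $m(t)$ is a function of $W$, so $(W,\omega^{m(t)})$ has the law of $(W(\omega),\omega)$ under $P$. The chain rule for relative entropy gives
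$$\sum_t\mathbb E\operatorname{KL}(\nu_t\|\mu_t)=\mathbb E\operatorname{KL}\big(P(\cdot\mid W)\,\|\,P\big)=\operatorname{Ent}(W).$$
Statement (iii) follows by the Cauchy–Schwarz inequality. ∎

### A Quantization Lemma

**Lemma EC.1.** *Let $X$ be a bounded random vector in $\mathbb R^d$, $d\ge1$, and let $\mathcal A$ be the affine hull of its support. Let $0<\eta\le1$. There are a partition of $\mathcal A$ into convex Borel cells and a linear map $u\mapsto\rho_u$ from $\mathcal A-\mathcal A$ to bounded random variables such that:*

1. *$\mathbb E\rho_u=0$ and $\mathbb E[\rho_uX]=u$.*
2. *$|\rho_{x-x'}|\le\eta$ whenever $x$ and $x'$ lie in the same cell.*
3. *The cell containing $X$ takes finitely many values and has entropy at most $d\log(23d/\eta)$.*

*Proof.* The claim is trivial if $\mathcal A$ is a point. Otherwise, after translating and reducing the dimension, assume that $\mathbb EX=0$ and $\mathcal A=\mathbb R^d$.

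Then $\|\theta\|=\mathbb E|\langle\theta,X\rangle|$ is a norm. By Auerbach's lemma, there are biorthogonal bases $(\theta_j)$ and $(v_j)$ with $\|\theta_j\|=1$ and $|\langle\theta,v_j\rangle|\le\|\theta\|$ for all $\theta$. Extend the functional $\langle\theta,X\rangle\mapsto\langle\theta,v_j\rangle$ to $L^1$ by the Hahn–Banach theorem. This gives random variables $r_j$ with $|r_j|\le1$ and $\mathbb E[r_jX]=v_j$. Set
$$\rho_u=\sum_j\langle\theta_j,u\rangle\,(r_j-\mathbb Er_j).$$
Property 1 follows.

Let $\delta=\eta/(2d)$, and define the cell of $x$ by the integers $\lfloor\langle\theta_j,x\rangle/\delta\rfloor$, $j=1,\dots,d$. Within a cell, $|\rho_{x-x'}|\le2d\delta=\eta$, which is Property 2.

The integer $I_j=\lfloor\langle\theta_j,X\rangle/\delta\rfloor$ is bounded and satisfies $\mathbb E|I_j|\le1+1/\delta$. Comparing its law with the law proportional to $e^{-\delta|i|}$ gives
$$\operatorname{Ent}(I_j)\le\delta\,\mathbb E|I_j|+\log\sum_{i\in\mathbb Z}e^{-\delta|i|}\le1+\delta+\log(1+2/\delta)\le\log(23d/\eta),$$
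where the last step uses $\delta\le1/2$. Summing over $j$ proves Property 3. ∎

### Proof of Proposition 2

The variable $W_0$ takes at most $\binom{T+K}{K}N^K\le(e(L+1)N)^K$ values. If $d=0$, take $W=W_0$ and $Q_m=\delta_{\omega^m}$. Now let $d\ge1$. We discard $P$-null sets throughout.

**The label.** The *level* of $k\in\{1,\dots,K\}$ is the largest $j$ such that $2^j$ divides $k$. Put $\eta_j=2^{-j-1}/\Lambda$. We define variables $W_k$ from the highest level down. Let $W^{(j)}$ consist of $W_0$ and all $W_k$ of level at least $j$, and let $P^{(j)}=P(\cdot\mid W^{(j)})$.

For $k$ of level $j$ and each value of $W^{(j+1)}$, apply Lemma EC.1 to $X_k$ under $P^{(j+1)}$ with $\eta=\eta_j$. Let $W_k$ be the cell containing $X_k$, and let $\rho^k$ be the linear map. The map $\rho^k$ depends only on $W^{(j+1)}$.

Set $W=W^{(0)}$. The levels of $1,\dots,K$ sum to $\sum_{j\ge1}\lfloor K/2^j\rfloor\le K$. The chain rule for entropy therefore gives
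$$\operatorname{Ent}(W)\le K\log(e(L+1)N)+Kd\log(46d\Lambda)+Kd\log2=K\,H(N,d).$$

**The measures.** Start with $Q_m=\delta_{\omega^m}$, and perform rounds $j=0,1,\dots,\lfloor\log_2K\rfloor$. In round $j$, for each $k$ of level $j$, compute
$$u_k=\int X_k\,dQ_{k-1}-\int X_k\,dQ_k .$$
Then update
$$Q_m\leftarrow\begin{cases}(1-\eta_j)Q_m+\eta_jP^{(j+1)}, & k-2^j\le m<k,\\[2pt] (1-\eta_j)Q_m+\big(\eta_j+(1-\eta_j)\rho^k_{u_k}\big)P^{(j+1)}, & k\le m<k+2^j,\ m\le K.\end{cases}\tag{5}$$
Different $k$ of the same level update disjoint sets of blocks. We claim that the following statements hold before round $j$.

- (A) Each $Q_m$ is a probability measure concentrated on scenarios with the drawn value of $W^{(j)}$.
- (B) $\mathbb E[Q_m\mid W^{(j)}]=P^{(j)}$.
- (C) Equation (iii) holds for all $k$ of level less than $j$.

They hold for $j=0$ by Proposition 1(i). Assume them for $j$, and let $k$ have level $j$.

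By (A), $X_k$ lies in the convex cell $W_k$ almost surely under both $Q_{k-1}$ and $Q_k$. Its two means therefore lie in that cell. Hence $\rho^k_{u_k}$ is defined, is bounded by $\eta_j$ in absolute value, and has mean zero under $P^{(j+1)}$. Thus (5) produces probability measures, and (A) holds for $j+1$.

By (B) and the tower property, $\mathbb E[Q_m\mid W^{(j+1)}]=P^{(j+1)}$ before the update. In particular, $\mathbb E[u_k\mid W^{(j+1)}]=0$. The map $\rho^k$ is linear and determined by $W^{(j+1)}$, so the term containing it in (5) has conditional mean zero. This gives (B) for $j+1$.

After the update, the difference of the two means of $X_k$ is
$$(1-\eta_j)u_k-(1-\eta_j)\int\rho^k_{u_k}X_k\,dP^{(j+1)}=0.$$
If $k'$ has level less than $j$, then $2^j$ does not divide $k'$. Blocks $k'-1$ and $k'$ thus receive the same update, or none, and their means of $X_{k'}$ stay equal. This gives (C) for $j+1$.

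After the last round, (A)–(C) are statements (ii) and (iii). The remaining weight on the initial point mass is at least $1-\sum_j\eta_j\ge1-1/\Lambda$. The vector $u_k$ depends only on $R_{k-1}$, $R_k$, $X_k(\omega^{k-1})$, and $X_k(\omega^k)$, and it is used only in blocks $m\ge k$. Induction over the rounds gives (i). ∎

## EC.3. Proofs of Theorems

### Proof of Theorem 1

**Admissibility.** The plan for block $m$ depends only on the first $\tau_m$ coordinates of $\omega^m$, and $W$ fixes the blocks. The schedule is therefore known before period 1. The other decisions are nonanticipative by Propositions 1(ii) and 2(i).

At each event, the discrete states of adjacent blocks agree because $W_0$ records them. The convex states agree by Proposition 2(ii) and (iii). Each resource thus follows one trajectory from its given initial state.

**Operating costs.** For each $t$, the scenario $\omega^{m(t)}$ has law $P$. The expected costs of the DSRs and the discrete resources therefore equal those of the reference policy.

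The index $m(t)$ is a function of $W_0$, so Proposition 2(ii) gives $\mathbb EQ_{m(t)}=P$. By Jensen's inequality, the expected cost of each convex resource is at most its reference cost. In particular, all constraints hold almost surely.

**Imbalances.** The reference imbalance $b_t(\omega^{m(t)})$ has the same expected penalty as under the reference policy. It remains to bound $\sum_t\mathbb E|b_t-b_t(\omega^{m(t)})|$.

By Proposition 2(i), total output differs from the reference output in $\omega^{m(t)}$ by at most $2G/\Lambda$. Summed over all periods, this is at most $\sigma T/\sqrt L=\sigma\sqrt{KT}$.

For the demands in block $m$, first replace the real shocks inside the block by those of $\omega^m$, using Assumption 1(b). Then replace the earlier shocks and dispatches, using Assumption 1(c). Coordinates after the block do not affect these demands and can be taken to agree. We obtain
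$$\sum_{t\in\text{block }m}|D_t(z,\xi)-D_t(z(\omega^m),\omega^m)|\le\sum_{t\in\text{block }m}\|\xi_t-\omega^m_t\|+\Phi_{\tau_m}(\xi)+\Phi_{\tau_m}(\omega^m).$$

The last two terms are needed only for nonempty blocks with $\tau_m\ge1$. There are at most $K$ such blocks, and their starting times are distinct. Summing over them,
$$\mathbb E\sum_m\Phi_{\tau_m}(\xi)\le\mathbb E\Big(K\sum_{s=1}^T\Phi_s(\xi)^2\Big)^{1/2}\le\Phi\sqrt{KT}.$$
Given $W$, every $\omega^m$ has the same law as $\omega^0$. Hence $\mathbb E\sum_m\Phi_{\tau_m}(\omega^m)=\mathbb E\sum_m\Phi_{\tau_m}(\omega^0)$, and the same bound applies.

By Propositions 1(iii) and 2, the norm terms contribute at most $\sigma\sqrt{2TK\,H(N,d)}$. Adding the contributions and multiplying by $M$ gives (3). ∎

### Proof of Theorem 2

**The instance for $d=1$.** Use $K+2$ phases of $\ell$ periods each, and leave any remaining periods idle. Shocks occur in the first $K$ phases, and $Z_t=[-G,G]$. Let
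$$\gamma=\min\Big\{1,\frac{\log(G\ell)}{16\ell}\Big\},\qquad a=1+\gamma,\qquad A=a^\ell\le(G\ell)^{1/16}.$$
For $C\ge e^{16}$, we have $\gamma\ell\ge1$. The resource satisfies $x_t=ax_{t-1}+g_t$, $|g_t|\le G$, and $|x_t|\le G\ell$. Its initial and final states are zero.

**Day-ahead policies.** Define prices by $\lambda_0=0$ and
$$\lambda_t=\lambda_{t-1}/a+\theta_t\varepsilon_t,\qquad\theta_t=\tfrac14\sqrt\gamma\;\mathbf 1\{|\lambda_{t-1}|\le1/2\}.$$
Then $|\lambda_t|\le1$ and $\mathbb E\lambda_t=0$. Since $1-a^{-2}\ge3\gamma/4$, we have $\mathbb E\lambda_t^2\le1/12$, and so $\mathbf P\{|\lambda_t|>1/2\}\le1/3$. It follows that $\mathbb E\lambda_t\varepsilon_t\ge\sqrt\gamma/6$ in every period with a shock.

For any nonanticipative trajectory,
$$\mathbb E\lambda_tg_t=\mathbb E\lambda_tx_t-\mathbb E\lambda_{t-1}x_{t-1}.$$
These terms sum to zero. For a deterministic schedule, $\mathbb E\lambda_tz_t=0$ as well. Using $|b_t|\ge\lambda_tb_t$, we obtain
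$$V_0\ge K\ell\sqrt\gamma/6.$$

**A $K$-event policy.** Put $Y=G/(4\gamma A)$. The trajectory is a sum of $K$ pieces, and piece $k$ is defined as follows.

- In phase $k$, its state starts at zero, and $y_t$ is the projection of $ay_{t-1}+\varepsilon_t$ onto $[-Y,Y]$. Its output has absolute value at most $\max\{1,\gamma Y\}\le G/2$.
- In phase $k+1$, its output is zero. Its state grows to an absolute value of at most $AY$.
- In phase $k+2$, its state moves linearly to zero. Its output has absolute value at most $(\gamma+1/\ell)AY\le G/2$, and $z_t$ is set to the negative of that output.

The dispatch for phase $k+2$ is known at the end of phase $k$. Thus $K$ events suffice, and the notification time is $\ell$. The sum of the pieces satisfies $|g_t|\le G$ and $|x_t|\le3AY\le G\ell$.

The imbalance is at most $G$ in absolute value. It is nonzero in phase $k$ only if the projection is active in that phase. By Kolmogorov's inequality, applied to $\sum_s a^{-s}\varepsilon_s$ with $s$ counted from the start of the phase, this has probability at most
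$$\frac{A^2}{2\gamma Y^2}=\frac{8\gamma A^4}{G^2}.$$
Consequently, for $C$ large enough,
$$V_K\le K\ell\,\frac{8\gamma A^4}{G}\le K\ell\sqrt\gamma\cdot\frac{2\sqrt{\log(G\ell)}}{(G\ell)^{1/4}}\le\frac{K\ell\sqrt\gamma}{12}.$$

**The discrete version.** Restrict $x_t$ to multiples of $\delta=1/(300\ell)$, and allow $|g_t|\le G+1$. There are at most $601G\ell^2$ states. The lower bound on $V_0$ is unchanged.

Rounding the states of the policy above toward zero changes each output by at most $3\delta$. The total extra cost is at most $9K\ell\delta=0.03K\le K\ell\sqrt\gamma/24$. In both versions the gap is therefore at least $K\ell\sqrt\gamma/24$.

**General $d$.** Interleave $d$ independent copies period by period, holding the inactive state coordinates constant. The copies share their events, and both estimates add over the copies. The gap is at least $dK\ell\sqrt\gamma/24$. Since $dK\ell\ge T/6$ and $\sqrt\gamma\ge\frac14\min\{1,\sqrt{\log(G\ell)/\ell}\}$, the theorem follows. ∎

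### Proof of Theorem 3

Let $J=\lceil(G/\sigma)\sqrt{L/H_1}\rceil$ and $\Delta=\sqrt{G\sigma}\,(H_1/L)^{1/4}$. Then $J\le\Lambda$ and $G/\sqrt J\le\Delta$.

Consider any system with total capacity $G$ and at most $J$ resources of the given state sizes. By (2), its value of $H$ is at most $2JH_1$. Theorem 1 bounds its gap by
$$B=MT\Big[2\Delta+\frac{3\sigma\sqrt{H_1}+2\Phi}{\sqrt L}\Big].$$

**Sampling a small system.** Draw $S=(S_1,\dots,S_J)$ with independent coordinates and $\mathbf P\{S_j=i\}=G_i/G$. Resource $j$ of *system $S$* is a copy of resource $S_j$, with output and cost multiplied by $G/(JG_{S_j})$. This system has total capacity $G$.

Run any $K$-event policy of the full system in system $S$. For fixed shocks, total resource cost and total output are unbiased over $S$. The output in each period has standard deviation at most $G/\sqrt J$. Therefore
$$\mathbb E_SV_0^S\le\mathbb E_SV_K^S+B\le V_K+MT\Delta+B.$$

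**Returning to the full system.** For each of the finitely many $S$, choose a day-ahead policy with schedule $z^S$ and cost within $\epsilon$ of $V_0^S$. In the full system, announce $\mathbb E_Sz^S$.

Let $j$ be uniform on $\{1,\dots,J\}$ and independent of $S$. Each discrete resource $i$ independently draws $(S,j)$ conditional on $S_j=i$. It then follows the unscaled decisions of resource $j$ in system $S$. Each convex resource follows the corresponding conditional average.

For any quantity $f^{S,j}$,
$$\sum_i\mathbb E[f^{S,j}\mid S_j=i]=\mathbb E_S\sum_{j=1}^J\frac{G}{JG_{S_j}}f^{S,j}.$$
Apply this identity to costs and outputs for fixed shocks. The expected resource cost is at most the average resource cost of the sampled systems. The imbalance has mean $\mathbb E_Sb_t^S$, because $D_t$ is affine in $z$, and its standard deviation is at most $\Gamma$.

Convexity of $C^D_t$ and $\psi_t$, together with the Lipschitz bound, gives
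$$V_0\le\mathbb E_SV_0^S+\epsilon+MT\Gamma.$$
Letting $\epsilon\to0$ proves (4) with $3\Delta$ in place of $4\Delta$.

Suppose that all $G_i$ are equal. If $n>J$, then $\Gamma\le G/\sqrt n\le\Delta$. If $n\le J$, the bound $B$ applies directly. In both cases (4) holds without $\Gamma$. ∎

### Proof of Theorem 4

Let $k$ be the largest integer with $3k(k+2)4^k\le L$. For large $C$, we have $k\ge4$. Put
$$J=2^k,\qquad \ell=kJ,\qquad Y=4/\sqrt J\le1.$$

We use one tail estimate. Let $\chi$ be a linear combination of independent signs whose squared coefficients sum to at most $v^2\le1$. Integrating Hoeffding's inequality gives
$$\mathbb E(|\chi|-4v\sqrt k)^+\le e^{-8k}\le J^{-8}.\tag{6}$$

**Time structure.** There are $(K+2)J$ *slots*. Each slot consists of $k+2$ consecutive windows of $\ell$ periods: a *shock window*, followed by *channels* $0,\dots,k$. This uses $T'=(K+2)k(k+2)J^2\le T$ periods, and the rest are idle. Shocks occur only in the shock windows of the first $KJ$ slots. Let $Z_t=[-1,1]$.

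For $r=0,\dots,k$, divide the slots into consecutive *$r$-frames* of $2^r$ slots. Let $U_r$ be an orthogonal Hadamard matrix of order $2^r$, with entries $\pm2^{-r/2}$. For $r\ge1$, let $B_r=\operatorname{diag}(U_{r-1},U_{r-1})$.

**Resources.** A *buffer* chooses outputs in $[-1,1]$ during each shock window. Throughout channel 0 of the same slot, it outputs the negative of their average. It needs one state variable.

For $r=1,\dots,k$ and $i=1,\dots,2^r$, there is a resource $(r,i)$ that acts as follows.

- In each $r$-frame it chooses an amplitude $y\in[-Y,Y]$. It does so at the start of the first channel-$(r-1)$ window of the half-frame that supports the column $B_re_i$.
- During that frame, its output on channel $r-1$, indexed by slot, is $yB_re_i$.
- During the next $r$-frame, if there is one, its output on channel $r$ is $-yU_re_i$.

Its output is constant within each window and zero in all other windows. It stores two amplitudes, and its constraints are linear. The total capacity is
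$$G\le1+\sum_{r=1}^k2^r\,Y\,2^{-(r-1)/2}\le21.$$

**Signals.** Let $s_0(j)$ be the average shock in the shock window of slot $j$. For $r\ge1$, let $s_r$ be zero on the first $r$-frame. Define its restriction to $r$-frame $f+1$ by
$$s_r^{f+1}=U_rB_r^{\top}s_{r-1}^{f}.\tag{7}$$

By induction, $s_r$ vanishes after slot $KJ+2^{r+1}$. In particular, $s_{r-1}$ vanishes on the last $r$-frame.

The map $\varepsilon\mapsto s_0$ has Euclidean operator norm $\ell^{-1/2}$, and the maps (7) have norm at most one. Every coordinate of $s_r$ and of $B_r^\top s^f_{r-1}$ is therefore a linear combination of the shocks with squared coefficients summing to at most $1/\ell$.

**A $K$-event policy.** Let the buffer follow the shocks. Ignoring bounds for the moment, let resource $(r,i)$ choose $y=\langle B_re_i,s^f_{r-1}\rangle$ in frame $f$. Dispatch $z=s_k$ on channel $k$ and zero elsewhere. By (7), every imbalance is zero.

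These choices are nonanticipative. The value $s_0(j)$ is known after the shock window of slot $j$. For $r\ge1$, the signal $s_r$ on an $r$-frame is known when that frame starts. Events at the ends of the first $K$ of the $k$-frames suffice, because no shocks occur afterwards.

Now project the amplitudes onto $[-Y,Y]$ and the dispatch onto $[-1,1]$. At most $2J$ projected quantities affect any period, each with a coefficient of absolute value at most one. Estimate (6), with $v=\ell^{-1/2}$, gives
$$V_K\le2J^{-7}T'.$$

**Day-ahead policies.** Let $\kappa=1/(4\sqrt k)$. In a shock window, set $\lambda_t=\kappa S_t/\sqrt\ell$, where $S_t$ is the sum of that window's shocks up to period $t$. On channel $r$ of slot $j$, set $\lambda_t=\kappa\sqrt\ell\,s_r(j)$.

At these prices, every resource has zero expected revenue under every nonanticipative policy. The revenue of the buffer in one slot is
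$$\kappa\ell^{-1/2}\sum_tg_t\,(S_t-S_{\rm end}),$$
where the sum runs over the shock window and $S_{\rm end}$ is its total shock. This has mean zero. The revenue of resource $(r,i)$ from an amplitude $y$ chosen in frame $f$ is
$$\kappa\ell^{3/2}y\big(\langle B_re_i,s^f_{r-1}\rangle-\langle U_re_i,s^{f+1}_r\rangle\big),$$
which is zero by (7). In the last frame, the second term is absent and the first is zero.

Let $\bar\lambda_t$ be the projection of $\lambda_t$ onto $[-1,1]$. By symmetry, $\mathbb E\bar\lambda_t=0$. By (6) with $v=\kappa$, we have $\mathbb E|\lambda_t-\bar\lambda_t|\le J^{-8}$. Also, $|\varepsilon_t-\sum_ig_{t,i}|\le22$. For any deterministic schedule, it follows that
$$\mathbb E\sum_t|b_t|\ge\mathbb E\sum_t\bar\lambda_tb_t\ge\mathbb E\sum_t\lambda_t\varepsilon_t-22J^{-8}T'=\frac{KJ^{3/2}}{4}-22J^{-8}T'.$$

Since $T'\le6KJ^3$, we obtain $V_0-V_K\ge KJ^{3/2}/5$. Maximality of $k$ gives $J^2\ge c'L/(\log L)^2$ for an absolute constant $c'>0$. Substituting $K=T/L$ completes the proof. ∎

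## EC.4. Proofs of Corollaries

### Proof of Corollary 1

For each realization of the real shocks, average all decisions of Algorithm 1 over its random seed. The result is nonanticipative, and by Jensen's inequality its expected cost is no larger. Its schedule is $\mathbb Ez_t(\omega^{m(t)})$, which equals the mean reference dispatch because $\omega^{m(t)}$ has law $P$. ∎

### Proof of Corollary 2

Let $x_t$ be the operating level of a generator under a $K$-event policy, and let $r^+,r^-\ge r$ be its ramp limits. Put $\eta=1/\Lambda$ and $\delta=\eta r$. Keep the commitment decisions, and replace $x_t$ by
$$\hat x_t=\max\big\{\delta\lfloor(1-\eta)x_t/\delta\rfloor,\;x_0-tr^-\big\}.$$

The first sequence in the maximum satisfies both ramp limits, because $(1-\eta)r^\pm+\delta\le r^\pm$. The second sequence also satisfies them, and hence so does the maximum. Moreover, $\hat x_0=x_0$, $0\le\hat x_t\le x_t$, and $x_t-\hat x_t\le2\eta$.

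The new trajectory is therefore feasible and nonanticipative, and its operating cost is no higher. In each period it lies in a fixed set of at most $2+\Lambda/r$ levels. Restricting all such generators to these sets raises $V_K$ by at most $2\eta MGT\le M\sigma\sqrt{KT}$, and it cannot lower $V_0$. Apply Theorems 1 and 3 to the restricted system. ∎

## EC.5. Proof of Proposition 3

Let $T=2\ell$ and $Z_t=[-1,1]$, with shocks in the first $\ell$ periods. The resource has $g_t\in\{-1,1\}$, $|x_t|\le1$, and $x_0=0$. Its dynamics are
$$x_t=(x_{t-1}+2g_t)/3\quad(t\le\ell),\qquad x_t=3x_{t-1}+2g_t\quad(t>\ell).$$

Every output sequence is feasible in the first half. By induction, the bound $|x_t|\le1$ then forces $g_{\ell+j}=-g_{\ell+1-j}$ and $x_{\ell+j}=x_{\ell-j}$ for $j=1,\dots,\ell$.

With one event at time $\ell$, the resource follows the shocks and the DSRs cancel its later outputs. Thus $V_1=0$.

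For a deterministic schedule, pair each $t\le\ell$ with $t'=T+1-t$. Then
$$\mathbb E(|b_t|+|b_{t'}|)\ge\mathbb E|\varepsilon_t-z_t-z_{t'}|\ge1.$$
Summing over the pairs gives $V_0\ge T/2$. ∎
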